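# The price of bounded rings in two-connected networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much more a two-connected network can cost when each of its edges must lie on a cycle of length at most $K$. Suppose that the graph is complete, that costs equal lengths and satisfy the triangle inequality, and that the bound $K$ can be met. We prove that the factor is then at most 4, and that 4 is best possible, even for points in the Euclidean plane. The bound holds against the cut relaxation and yields a deterministic polynomial-time 4-approximation algorithm.

Under the same assumptions, the best possible factor is 6 against a minimum spanning tree, and 3 against a cheapest two-edge-connected network with bounded rings. When $K$ grows relative to its smallest feasible value, the worst-case price of the rings tends to 2. So does the worst-case gap of the relaxation formed by all the inequalities in the Branch-and-Cut algorithm of Fortz and Labbé.

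## 1. Introduction

In the *Two-Connected Network with Bounded Rings (2CNBR) problem*, one looks for a cheapest spanning network such that

1. the network stays connected after the loss of any one node, and
2. every edge of the network lies on a cycle of the network of length at most $K$.

The second requirement keeps rerouting local after a failure. Our question is how large a multiple of the cost it can force a planner to pay. We call the ratio between the optimal costs with and without it the *price of bounded rings*.

The problem is due to Fortz, Labbé and Maffioli [6]. Fortz and Labbé [4] studied its polytope and solved Euclidean instances by Branch-and-Cut. In their experiments, both the cost and the gap at the root node tend to grow as $K$ decreases. On their 30-node network, the optimum rises from 844 for $K=500$ to 1065 for $K=200$. Later work treats rings of bounded cardinality [5] and the two-edge-connected variant (Fortz et al. [7]). We know of no published constant bound on the price or on the gap, and of no published constant-factor algorithm.

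Without rings, such comparisons are classical for metric costs. Frederickson and JáJá [8] showed that two-edge-connectivity and two-connectivity cost the same. Monma et al. [12] showed that a shortest tour costs at most $4/3$ times as much. Their arguments rest on shortcutting, which can destroy the rings of other edges. In fact, a feasible instance may have no ring through the edges that a cheap network would use.

We show that, when costs equal lengths and form a metric, feasibility alone keeps the price at most 4. Section 2 replaces the connectivity requirement by an exact penalty. Section 3 proves the bound 4 and its tightness in the plane. Sections 4 and 5 determine the constants 6 and 3 for spanning trees and two-edge-connected networks. Section 6 treats large ring bounds and the strength of the inequalities of [4]. The algorithm is given in Section 7. An appendix shows that, without the triangle inequality, the worst-case price on $n$ nodes is $n-2$.

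## 2. Notation and a penalty formulation

Let $G=(V,E)$ be a simple graph with $n\ge3$ nodes. Each edge $e=\{i,j\}$ has a length $d_e=d(i,j)>0$, which is also its cost. Except in the appendix, instances are *metric*: $G$ is complete and $d$ satisfies the triangle inequality. We identify $F\subseteq E$ with the network $(V,F)$, and write $d(F)$ and $x(F)$ for sums over $F$. The cut induced by $W\subseteq V$ is $\delta(W)$.

A *ring* is a cycle of length at most $K$. In a metric instance, any two nodes of a ring are at distance at most $K/2$, and any three of them form a triangle that is again a ring. Following [4], $F_K$ denotes the union of the rings contained in $F$, and $G_K:=(V,E_K)$. A network $F$ is *feasible* if it is two-connected and $F=F_K$.

Let $K^*$ be the smallest bound for which $G_{K^*}$ is two-connected. Feasible networks exist exactly when $K\ge K^*$, **which we assume throughout**. We use the following values:

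- $\mathrm{OPT}(K)$ is the minimum cost of a feasible network, and $\mathrm{OPT}(\infty)$ that of a two-connected network;
- $\mathrm{OPT}^{e}(K)$ is the minimum cost of a two-edge-connected network with $F=F_K$;
- $\mathrm{MST}$ is the cost of a minimum spanning tree;
- $\mathrm{LP}:=\min\{d^Tx : x\in\mathbb R^E_+,\ x(\delta(W))\ge2 \text{ for all } \emptyset\ne W\subsetneq V\}$ is the value of the cut relaxation.

A *block* of a network is a maximal two-connected subgraph or a bridge. An isolated node is a component, but not a block.

**Definition 1 (Deficiency).** *If $F$ has $\beta$ blocks and $\kappa$ components, its deficiency is $\operatorname{def}(F):=\beta+\kappa-2$.*

Thus $\operatorname{def}(\emptyset)=n-2$. The deficiency is nonnegative, and it is zero exactly for two-connected networks.

**Lemma 1.** *Let $F\subseteq E$.*

1. *Adding an edge to $F$ does not increase the deficiency, and leaves it unchanged if the edge joins two components.*
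2. *If a cycle $C$ has an edge $e$ whose end nodes lie in no common block of $F$, then $\operatorname{def}(F\cup C)<\operatorname{def}(F)$.*

*Proof.* An edge joining two components removes one component and creates one block. An edge added inside a component forms a single block together with all the blocks used by a path between its end nodes. This proves the first statement. It also shows that the deficiency drops whenever that path uses two or more blocks.

For the second statement, add $e$ first. If its end nodes were in the same component, the deficiency drops. Otherwise $e$ is now a bridge. Add the other edges of $C$ one at a time, and let $f$ be the edge whose addition puts $e$ on a cycle. Just before this step, the end nodes of $f$ are joined by a path that uses the bridge $e$ and at least one other edge. Hence adding $f$ lowers the deficiency. ∎

**Proposition 1.** *For every $K\ge K^*$,*
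$$\mathrm{OPT}(K)=\min\{\,d(F)+K^*\operatorname{def}(F) : F\subseteq E,\ F=F_K\,\}.\tag{1}$$

*Proof.* An optimal network has deficiency zero, so the minimum is at most $\mathrm{OPT}(K)$.

Conversely, let $F=F_K$ have positive deficiency. Then $F$ is disconnected or has an articulation node $z$. Since $G_{K^*}$ is two-connected, it has an edge $e$ joining two components of $F$ in the first case, and two components of $F-z$ in the second. The end nodes of $e$ lie in no common block of $F$.

Add to $F$ a cycle through $e$ of length at most $K^*$. The result is still a union of rings, and its deficiency is smaller by Lemma 1. After at most $\operatorname{def}(F)$ such steps the network is feasible. ∎

It is therefore enough to build a cheap union of rings with few blocks and components. We need not know where the rings that complete it are located.

## 3. Comparison with unconstrained networks

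We begin with a planar example. Its nodes come in close pairs. Two consecutive pairs can be joined by two triangles, but not by a single ring.

**Proposition 2.** *For every $\varepsilon>0$ there is a feasible instance in the Euclidean plane with $\mathrm{OPT}(K)\ge(4-\varepsilon)\,\mathrm{OPT}(\infty)$.*

*Proof.* Let $K=1$ and $N\ge4$. Let $q_0,\dots,q_N$ be the vertices of a regular polygon with sides of length $1/2$. We leave $q_0$ unused, so that $d(q_i,q_j)>1/2$ whenever $1\le i,j\le N$ and $|i-j|\ge2$.

For a small $\eta>0$, we construct pairs $P_i=\{a_i,b_i\}$, $i=1,\dots,N$, with $d(a_i,b_i)=\eta_i:=3^i\eta$. Center $P_1$ at $q_1$. Given $P_i$, consider the ellipse
$$\{p : d(p,a_i)+d(p,b_i)=1-\eta_i\}.$$
Let $a_{i+1}$ be a point of the ellipse nearest to $q_{i+1}$, and let $b_{i+1}$ be a point of the ellipse at distance $\eta_{i+1}$ from $a_{i+1}$. If $P_i$ tends to $q_i$ as $\eta\to0$, the ellipse tends to the circle of radius $1/2$ around $q_i$. By induction, every $P_i$ tends to $q_i$.

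For small $\eta$, each ring therefore lies in some $P_i\cup P_{i+1}$. Every point of the $i$-th ellipse is at distance at least $1/2-\eta_i$ from $a_i$ and from $b_i$. So a cycle through both nodes of $P_{i+1}$ and a node of $P_i$ has length at least $1-2\eta_i+\eta_{i+1}>1$. The rings are thus exactly the triangles $p\,a_ib_i$ with $p\in P_{i+1}$. Their union is two-connected.

In a feasible network, each $p\in P_{i+1}$ has an edge to $P_i$, since otherwise the other node of $P_{i+1}$ separates $p$ from $P_i$. The only ring through that edge is $p\,a_ib_i$. Hence all $2(N-1)$ triangles are needed, and $\mathrm{OPT}(1)\to2(N-1)$ as $\eta\to0$. The length of the tour $a_1,b_1,\dots,a_N,b_N$ tends to a value at most $(N+1)/2$. It remains to take $N$ large. ∎

We now turn to the upper bound. For a spanning tree $T$, let $m_T(v)$ be the length of a shortest edge of $T$ at $v$, and put
$$\Psi(T):=4\,d(T)+2\sum_{v\in V}(\deg_T(v)-2)\,m_T(v).$$

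**Lemma 2.** *For every spanning tree $T$ of a metric instance, $\mathrm{OPT}(K)\le\Psi(T)$.*

*Proof.* At each node $v$, pair one shortest edge of $T$ at $v$ with every other edge of $T$ at $v$. This gives $\sum_v(\deg_T(v)-1)=n-2$ pairs. A pair $\{e,f\}$ spans a triangle of length at most $2(d_e+d_f)$. The lengths of these triangles therefore sum to at most
$$2\sum_{v\in V}\big(d(T\cap\delta(v))+(\deg_T(v)-2)\,m_T(v)\big)=\Psi(T).$$

The $n-2$ pairs form a connected graph on the $n-1$ edges of $T$, and hence a tree. List them in the order of a search of that tree. Each pair then adds one edge, and so one node, to the subtree of $T$ reached so far. Thus each triangle has a node that belongs to no earlier triangle.

Let $F$ be the union of those triangles that are rings, and let $q$ be the number of the other triangles. Starting from $\emptyset$, add the triangles of $F$ in the above order. Each lowers the deficiency by Lemma 1, so $\operatorname{def}(F)\le q$. Each of the $q$ other triangles is longer than $K\ge K^*$. Consequently $d(F)+K^*\operatorname{def}(F)\le\Psi(T)$, and (1) applies. ∎

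The $n-2$ triangles form a spanning 2-tree containing $T$, an object studied by Cai [2].

For a Hamiltonian path, Lemma 2 gives four times the length of a tour. Together with [12], this bounds the price only by $16/3$. To reach 4, we use a random tree in which every node has expected degree at most 2. The difficulty is that $\deg_T(v)$ and $m_T(v)$ are dependent. For the following distributions, the dependence works in our favor.

Given positive weights $\lambda_e$ on the edges of a connected spanning subgraph $H$, a *$\lambda$-random tree* is a spanning tree of $H$ drawn with probability proportional to $\prod_{e\in T}\lambda_e$. We use three known facts.

- **(F1)** In a $\lambda$-random tree, $\Pr(e\in T)$ equals $\lambda_e$ times the effective resistance between the end nodes of $e$, with conductances $\lambda$. Deleting edges does not decrease effective resistances. These are the theorems of Kirchhoff and Rayleigh; see [11, Chapters 2 and 4].
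- **(F2)** Let $z$ belong to the spanning tree polytope and let $\varepsilon>0$. There are weights $\lambda$ on the support of $z$ such that $\Pr(e\in T)\le(1+\varepsilon)z_e$ for all $e$. They can be computed in time polynomial in $n$, $1/\varepsilon$ and $\log(1/z_{\min})$, where $z_{\min}$ is the least positive entry of $z$ (Asadpour et al. [1]).
- **(F3)** In a metric instance, the cut relaxation has an optimal solution with $x(\delta(v))=2$ for all $v$ (the parsimonious property of Goemans and Bertsimas [9]).

The conditioning argument in the next proof is familiar from work on the traveling salesman problem (Oveis Gharan et al. [13]).

**Lemma 3.** *For a $\lambda$-random tree $T$ and any node $v$,*
$$\mathbb E[\deg_T(v)\,m_T(v)]\le\mathbb E[\deg_T(v)]\;\mathbb E[m_T(v)].$$

*Proof.* For $t\ge0$, let $L_t$ be the set of edges of $H$ at $v$ of length at most $t$. Let $A_t$ be the event $T\cap L_t=\emptyset$. Then $m_T(v)=\int_0^\infty\mathbf 1_{A_t}\,dt$.

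Suppose $\Pr(A_t)>0$. Conditioned on $A_t$, the tree is a $\lambda$-random tree of $H-L_t$. By (F1), $\Pr(f\in T\mid A_t)\ge\Pr(f\in T)$ for every $f\notin\delta(v)$. Since $\deg_T(v)=n-1-|T\setminus\delta(v)|$, we obtain
$$\mathbb E[\deg_T(v)\,\mathbf 1_{A_t}]\le\mathbb E[\deg_T(v)]\,\Pr(A_t).$$
This also holds when $\Pr(A_t)=0$. Integrating over $t$ proves the lemma. ∎

**Theorem 1.** *Every feasible metric instance satisfies*
$$\mathrm{OPT}(K)\le4\,\mathrm{LP}\le4\,\mathrm{OPT}(\infty).$$
*The constant 4 is best possible with respect to both $\mathrm{LP}$ and $\mathrm{OPT}(\infty)$, even in the Euclidean plane.*

*Proof.* Take $x$ as in (F3). Then $x(E)=n$. For $\emptyset\ne W\subsetneq V$, the edges inside $W$ have total value $|W|-x(\delta(W))/2\le|W|-1$. Hence $z:=(1-1/n)x$ belongs to the spanning tree polytope.

By (F2) with $\varepsilon=1/n$, there is a $\lambda$-random tree such that
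$$\Pr(e\in T)\le(1-n^{-2})\,x_e\le x_e\qquad\text{for all } e\in E.\tag{2}$$
Thus $\mathbb E[d(T)]\le\mathrm{LP}$, and $\mathbb E[\deg_T(v)]\le2$ for every $v$. Lemma 3 gives $\mathbb E[(\deg_T(v)-2)\,m_T(v)]\le0$, and so
$$\mathbb E[\Psi(T)]\le4\,\mathrm{LP}.\tag{3}$$
The upper bound follows from Lemma 2. Tightness follows from Proposition 2 and $\mathrm{LP}\le\mathrm{OPT}(\infty)$. ∎

The vector $z$ also shows that $\mathrm{MST}\le\mathrm{LP}$.

## 4. Comparison with spanning trees

Without rings, a two-connected network of cost at most $2\,\mathrm{MST}$ always exists. With rings, the following example needs three times as much.

**Example 1.** Let $K=1$ and $0<\eta\le1/8$. The nodes form the groups $\{s\}$, $\{a,b\}$ and $\{u_i,v_i\}$ for $i=1,\dots,N$. The lengths are as follows.

| Edge | Length |
|---|---|
| $ab$ | $\eta$ |
| $u_iv_i$ | $2\eta$ |
| $su_i$ and $sv_i$ | $1/4+\eta$ |
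| from $a$ or $b$ to any other group | $(1-\eta)/2$ |
| between $\{u_i,v_i\}$ and $\{u_j,v_j\}$, $i\ne j$ | $1/2+2\eta$ |

Lengths between groups depend only on the groups and lie in $[1/4+\eta,\,1/2+2\eta]$, so the instance is metric. A cycle is longer than 1 if it meets three groups, or meets two of the groups $\{u_i,v_i\}$, or contains $u_i$, $v_i$ and one of $a,b$. The rings are therefore the triangles $abp$, for $p\notin\{a,b\}$, and the triangles $su_iv_i$. Their union is two-connected.

In a feasible network, $s$ does not separate $\{u_i,v_i\}$ from $\{a,b\}$. So one of the two nodes, say $u_i$, is joined to both $a$ and $b$, at cost $1-\eta$. A ring through $v_i$ uses further edges that meet $\{u_i,v_i\}$ and cost at least $1/2$ in total. Hence
$$\mathrm{OPT}(1)\ge N(3/2-\eta),\qquad\text{while}\qquad\mathrm{MST}\le N(1/4+3\eta)+1.\tag{4}$$

For the upper bound we cut a minimum spanning tree into short pieces. Such decompositions are standard for tree covers (see Even et al. [3]). We prove the version with the constant that we need.

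**Lemma 4.** *Let $T$ be a tree whose edges have length at most $L$. Its edges can be partitioned into at most $1+2d(T)/L$ subtrees, each of length at most $L$.*

*Proof.* For a rooted tree, we construct a partition into $q$ *closed* subtrees and one *open* subtree $R$. The open subtree contains the root and may have no edge. All these subtrees have length at most $L$, and
$$qL/2+\min\{d(R),L/2\}\le d(T).\tag{5}$$
This implies the lemma, and it is trivial for a single node. Every rooted tree is obtained from single nodes by the following two operations.

1. *Attaching a new root to the old one by an edge of length $w$.* If $d(R)+w\le L$, add the edge to $R$. The left side of (5) then grows by at most $w$. Otherwise close $R$, and let the new edge be the open subtree. The left side then grows by $\min\{w,L/2\}$ if $d(R)\ge L/2$, and by at most $L-d(R)<w$ if not.
2. *Identifying the roots of two trees.* If their open subtrees have total length at most $L$, merge them. Otherwise close the longer one, whose length exceeds $L/2$. In both cases the new left side is at most the sum of the two old ones. ∎

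**Theorem 2.** *Every feasible metric instance satisfies*
$$\mathrm{OPT}(K)\le\Big(2+\frac{4K^*}{K}\Big)\mathrm{MST}\le6\,\mathrm{MST}.$$
*The constant 6 is best possible over metric instances.*

*Proof.* The graph $G_K$ is connected and its edges have length at most $K/2$. Hence the edges of a minimum spanning tree also have length at most $K/2$. Lemma 4 with $L=K/2$ splits this tree into $p\le1+4\,\mathrm{MST}/K$ nonempty subtrees.

Replace each subtree with at least three nodes by a cycle through its nodes, obtained by doubling and shortcutting. These cycles are rings, and their union $F$ costs at most $2\,\mathrm{MST}$. Together with the one-edge subtrees, they are the $p$ blocks of a connected network. That network has deficiency $p-1$. Deleting its bridges does not change the deficiency, by Lemma 1. So $\operatorname{def}(F)=p-1$, and (1) gives the bound.

Tightness follows from (4), with $\eta\to0$ and $N\to\infty$. ∎

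## 5. Comparison with two-edge-connected networks

In Example 1, the triangle $abs$ and the triangles $su_iv_i$ form a two-edge-connected union of rings. Therefore
$$\mathrm{OPT}^e(1)\le N(1/2+4\eta)+1.\tag{6}$$
By (4), the equality of Frederickson and JáJá can fail by a factor close to 3 once rings are bounded. This is the worst case.

**Theorem 3.** *Every metric instance that is feasible for 2CNBR satisfies $\mathrm{OPT}(K)\le3\,\mathrm{OPT}^e(K)$. The constant 3 is best possible over metric instances.*

*Proof.* Tightness follows from (4) and (6). For the upper bound, let $F=F_K$ be two-edge-connected, and fix a node $r$. The *root* $r_B$ of a block $B$ of $F$ is its node nearest to $r$ in $F$. Every node other than $r$ is a non-root node of exactly one block. Let $m_B(u)$ be the length of a shortest edge of $B$ at $u$, and put
$$h(w):=\max\{w,\ 4w-K\}.$$
We have $h(w)=w$ for $w\le K/3$, and $h(w)\le2w$ for $w\le K/2$. The theorem follows from two inequalities.

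1. $\displaystyle \mathrm{OPT}(K)\le d(F)+\sum_B\Big(4m_B(r_B)+\sum_{u\in V(B)\setminus\{r_B\}}h(m_B(u))\Big).$

   At each node $v$, list the blocks $B_1,B_2,\dots$ with root $v$ by nondecreasing value of $w_j:=m_{B_j}(v)$. If $v\ne r$, put at the head of the list the block $B_0$ in which $v$ is not the root, and let $w_0:=m_{B_0}(v)$. Over all nodes, the consecutive pairs in these lists form a tree on the blocks. There are thus $\operatorname{def}(F)$ pairs.

   Consider a pair $(B_{j-1},B_j)$ at $v$. If $w_{j-1}+w_j\le K/2$, add the edge that closes the two corresponding shortest edges into a triangle. This triangle is a ring, and we charge $w_{j-1}+w_j$ to the pair. Otherwise add nothing, and charge $K$.

   Each added edge lies in a common block with both blocks of its pair. Since the pairs form a tree, the new deficiency is at most the number of pairs charged $K$. By (1), $\mathrm{OPT}(K)$ is at most $d(F)$ plus the total charge.

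   For $j\ge2$, the charge is at most $2(w_{j-1}+w_j)\le4w_j$. For $j=1$, it is either $w_0+w_1$, or it is $K<4w_1+4w_0-K$. In both cases it is at most $4w_1+h(w_0)$. Summing gives the inequality.

2. *For each block $B$, the term in parentheses is at most $2d(B)$.*

   Write $v=r_B$ and $m=m_B$, and take a ring $C\subseteq B$ through $v$. Assign to each node $u$ of $B$ outside $C$ its parent edge in a forest of $B$ rooted at the nodes of $C$. These edges are distinct, lie outside $C$, and have length at most $K/2$. Hence these nodes contribute at most $2d(B\setminus C)$.

   Let $A$ be the total length of the two edges of $C$ at $v$, and let $I$ be the length of the path $C-v$. Choose a node $u^*$ of this path with the largest value $w:=m(u^*)$. Any two nodes of $C$ meet at least three of its edges. So every other node $u$ of the path has $m(u)\le K/3$, and $h(m(u))=m(u)$. Assigning to $u$ its path edge towards $u^*$ shows that these nodes contribute at most $I$.

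   As $d(C)=A+I$, it remains to prove that
   $$4m(v)+h(w)\le2A+I.$$
   We have $2m(v)\le A$ and $w\le I$, which settles the case $h(w)=w$. For the other case, take the two edges of $C$ at $u^*$ and an edge of $C$ at $v$ that avoids $u^*$. They give $m(v)+2w\le d(C)\le K$. Therefore
   $$2m(v)+4w-K\le2d(C)-K\le A+I.$$
   Adding $2m(v)\le A$ completes the proof. ∎

## 6. Large ring bounds and the strength of valid inequalities

One might expect the price to approach 1 when $K$ is much larger than $K^*$. We show that its worst case approaches 2, and that the inequalities of [4] may detect almost none of the extra cost.

For a partition $\Pi$ of a set of nodes, let $\delta(\Pi)$ be the set of edges joining different classes. The algorithm of [4] uses the cut constraints and the following five classes of inequalities.

- *Subset inequalities:* $x(S)\ge1$ whenever $(E\setminus S)_K$ is not two-connected.
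- *Ring-cut inequalities:* $x(S)+2x(\delta(W)\setminus S)\ge3$ whenever $S\subseteq\delta(W)$ contains no two edges $e,f$ for which $((E\setminus\delta(W))\cup\{e,f\})_K$ is two-connected.
- *Node-partition inequalities:* $x(\delta(\Pi))\ge|\Pi|-1$ for each node $z$ and each partition $\Pi$ of $V\setminus\{z\}$.
- *Weighted partition inequalities:* $\sum_{e\in\delta(\Pi)}(1-d_e/K)\,x_e\ge|\Pi|-1$ for each partition $\Pi$ of $V$.
- *Metric inequalities:* $\sum_{f\ne e}\nu_fx_f\ge x_e$ for each edge $e=\{i,j\}$ and each $\pi\in\mathbb R^V$ with $D:=\pi_i-\pi_j+d_e-K>0$. For $f=\{k,l\}$, the coefficient $\nu_f$ is $(|\pi_k-\pi_l|-d_f)/D$, truncated to $[0,1]$.

Let $\mathrm{LP}^+(K)$ be the minimum of $d^Tx$ over the vectors $x\in[0,1]^E$ that vanish outside $E_K$ and satisfy all six classes. Then $\mathrm{MST}\le\mathrm{LP}\le\mathrm{LP}^+(K)\le\mathrm{OPT}(K)$.

**Theorem 4.** *Let $\rho\ge1$. Every metric instance with $K\ge\rho K^*$ satisfies*
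$$\mathrm{OPT}(K)\le(2+4/\rho)\min\{\mathrm{OPT}(\infty),\mathrm{LP}^+(K)\}.$$
*For every $\varepsilon>0$, there is an instance in the Euclidean plane with $K\ge\rho K^*$ and*
$$\mathrm{OPT}(K)\ge(2-\varepsilon)\max\{\mathrm{OPT}(\infty),\mathrm{LP}^+(K)\}.$$

*Proof.* The first statement follows from Theorem 2. For the second, we choose a large integer $K\ge\max\{4,3\rho\}$, then a large integer $N>4K$, and finally a small $\eta>0$.

Take a regular $N$-gon with unit sides. Replace each vertex by a *cluster* of $K$ distinct points within distance $\eta$ of it. An edge inside a cluster is *internal*. The $K^2$ edges between two consecutive clusters form a *bundle*.

Two disjoint edges of a bundle form, with two internal edges, a cycle of length at most 3. This gives the following property.

(∗) If $F$ contains all internal edges, and contains two disjoint edges from every bundle except possibly one, then $F_3$ and $F_K$ are two-connected.

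In particular $K^*\le3\le K/\rho$. Also, a subset of a bundle without two disjoint edges is a star, and so has at most $K$ edges. The rest of the proof has two steps.

1. $\mathrm{OPT}(K)\ge2(1-1/K)(N-1)$.

   Two vertices of the polygon that are $t\le N/2$ sides apart are at distance $\sin(\pi t/N)/\sin(\pi/N)$. This increases with $t$, and tends to $t$ as $N\to\infty$. We may therefore assume that nodes whose clusters are $t$ sides apart are at distance at least $(1-1/K)t$ when $t\le K$, and more than $K/2$ when $t\ge K$.

   Say that an edge of $E_K$ *covers* the sides on the shorter arc between the clusters of its end nodes. A ring stays within an arc of fewer than $2K<N/2$ sides, so it covers each side an even number of times. A connected network leaves at most one side uncovered. Hence a feasible network covers at least $N-1$ sides at least twice, which gives the bound.

2. *Let $\alpha:=1+2/K$. Let $x$ equal $1$ on internal edges, $\alpha/K^2$ on bundle edges, and $0$ elsewhere. Then $x$ is feasible for $\mathrm{LP}^+(K)$.*

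   *Cut and ring-cut inequalities.* If $W$ splits a cluster, then $x(\delta(W))\ge K-1\ge3$. Otherwise $\delta(W)$ contains a positive even number of bundles, and $x(\delta(W))\ge4$ unless this number is two. Both inequalities hold whenever $x(\delta(W))\ge3$. With two bundles, we have $x(\delta(W))=2\alpha\ge2$. By (∗), the set $S$ of a ring-cut inequality has at most $K$ edges in each of the two bundles. Its left side is then $2x(\delta(W))-x(S)\ge4\alpha-2\alpha/K\ge3$.

   *Subset inequalities.* If $x(S)<1$, then $S$ contains no internal edge. Moreover, each bundle has more than $K^2(1-1/\alpha)\ge K$ edges outside $S$. By (∗), $(E\setminus S)_K$ is two-connected.

   *Partition inequalities.* Suppose that a vector $y\ge0$ is at least $2/|U|$ on each edge inside each cluster $U$, and has total value at least 1 on each bundle. Draw a uniform spanning tree in each cluster, and one edge from each of $N-1$ bundles with probability proportional to $y$. The result is a spanning tree with edge probabilities at most $y$. Hence $y(\delta(\Pi))\ge|\Pi|-1$ for all $\Pi$. This applies to $x$ after the deletion of a node, since $\alpha(1-1/K)>1$. For small $\eta$, the same strict inequality shows that it applies to $y_e=(1-d_e/K)x_e$.

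   *Metric inequalities.* Let $e=\{i,j\}$ have $x_e>0$, and take $l\ne i,j$ in the cluster of $j$. The triangle $ijl$ is a ring, which also shows that $e\in E_K$. Its other two edges $f,g$ satisfy $x_f,x_g\ge x_e$. The numerators defining $\nu_f$ and $\nu_g$ sum to at least $\pi_i-\pi_j-(K-d_e)=D$. So $\nu_f+\nu_g\ge1$, and the inequality holds.

As $\eta\to0$, the cost of $x$ tends to $\alpha N$, and the cost of a tour visiting the clusters in order tends to $N$. Since $2(1-1/K)(N-1)/(\alpha N)$ can be made arbitrarily close to 2, the theorem follows. ∎

The example points to a family of inequalities that is missing from this relaxation. If no ring meets three classes of a partition $\Pi$ of $V$, then every feasible network satisfies
$$x(\delta(\Pi))\ge2(|\Pi|-1).\tag{7}$$
Indeed, at least $|\Pi|-1$ pairs of classes are joined by an edge, and a ring through such an edge joins the same pair a second time. The vector $x$ above violates (7) when $\Pi$ consists of five or more arcs of at least $K$ clusters each.

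## 7. Algorithmic aspects

The proofs of Sections 2 and 3 translate into the following procedure.

**Algorithm 1** Rounding the cut relaxation

**Data:** a metric instance with rational lengths, and a bound $K\ge K^*$.

1. Find an optimal vertex $x$ of the cut relaxation with the added equations $x(\delta(v))=2$.
2. Compute weights $\lambda$ such that $\Pr(e\in T)\le x_e$ for all $e$.
3. Find a spanning tree $T$ with $\Psi(T)\le4\,\mathrm{LP}$.
4. Let $F$ be the union of those triangles of Lemma 2 that are rings.
5. While $F$ is not two-connected, add a triangle of length at most $K^*$ that lowers $\operatorname{def}(F)$.

**Theorem 5.** *For a feasible metric instance with rational data, a feasible network of cost at most $\min\{4,\ 2+4K^*/K\}\cdot\mathrm{LP}$ can be found in deterministic polynomial time.*

*Proof.* In a metric instance, a shortest cycle through an edge can be taken to be a triangle. So $K^*$, and the cycles of Proposition 1, are found by enumerating triangles.

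Step 1 is polynomial because cut constraints can be separated in polynomial time. Since $x$ is a vertex, its entries have polynomial size, and Step 2 is polynomial by (F2). The factor $1-n^{-2}$ in (2) leaves room to round the weights to rationals.

For Step 3 we use conditional expectations, as Karlin et al. [10] do for the traveling salesman problem. Sort the edges at each node by length. Distinguishing cases by the first of these edges that lies in $T$, we write $\Psi(T)$ as a linear combination of polynomially many indicators of events
$$\{A\subseteq T,\ B\cap T=\emptyset\}.$$
The probability of such an event is computed by contraction, deletion and the matrix-tree theorem. The same is true conditionally on another event of this form. Decide for each edge in turn whether it belongs to $T$, choosing an alternative of positive probability that does not increase the conditional expectation of $\Psi$. By (3), the final tree has $\Psi(T)\le4\,\mathrm{LP}$.

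Steps 4 and 5 then give a feasible network of cost at most $\Psi(T)$. The construction of Theorem 2 is also polynomial, and $\mathrm{MST}\le\mathrm{LP}$. We return the cheaper of the two networks. ∎

## 8. Conclusion

For feasible metric instances with costs equal to lengths, we have determined three worst-case ratios for the 2CNBR optimum. They are 4 against an unconstrained two-connected network, 6 against a spanning tree, and 3 against a two-edge-connected network with bounded rings. The first is already tight in the plane. Our example for the other two is not Euclidean.

The cut relaxation on the complete graph has integrality gap exactly 4. The exact gaps of the stronger relaxations remain open. Once the edges outside $E_K$ are deleted, the gap lies between 3 and 4, by (4), (6) and Theorem 1. With all the inequalities of [4], it lies between 2 and 4. We have not tested inequalities (7) computationally.

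## A. Instances without the triangle inequality

Here $G$ is any simple graph with positive lengths, and costs still equal lengths. Lemma 1 and Proposition 1 remain valid, since their proofs do not use the triangle inequality.

**Theorem 6.** *Over all such feasible instances with $n$ nodes, the supremum of $\mathrm{OPT}(K)/\mathrm{OPT}(\infty)$ is $n-2$.*

*Proof.* A two-connected network is feasible when the ring bound equals its total length. Hence $K^*\le\mathrm{OPT}(\infty)$. Taking $F=\emptyset$ in (1) gives $\mathrm{OPT}(K)\le(n-2)\,\mathrm{OPT}(\infty)$.

For tightness, let $K=1$ and let $\eta>0$ be small. Take an edge $ab$ of length $\eta$ and a path $u_1,\dots,u_{n-2}$ with edges of length $2\eta$. Join each $u_i$ to $a$ and to $b$ by edges of length $(1-\eta)/2$. Every cycle uses at least two of these long edges, so the only rings are the triangles $abu_i$. All of them are needed, and $\mathrm{OPT}(1)\ge(n-2)(1-\eta)$. The cycle $a,u_1,\dots,u_{n-2},b$ has length at most $1+2n\eta$. Letting $\eta\to0$ gives the result. ∎
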